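\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\M{\mathcal{M}}
\def\B{\mathbb{B}^3}
\def\R{\mathbb{R}}
\def\D{\mathcal{D}}
\def\E{\mathcal{E}}
\def\PP{\mathcal{P}}
\def\A{\mathscr{A}}
\def\id{\mathrm{id}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\tr}{tr}

\title{Volume Rigidity of Generic Lattice Meshes and the Refinement Limit of Volumetric Stretch Energy Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The volumetric stretch energy is minimized to map a tetrahedral mesh onto a ball with little volume distortion. Its continuum counterpart is not coercive and has an infinite-dimensional set of minimizers, so the discrete minimizers have no obvious limit under refinement. We show that the mesh can supply the missing control. On a mesh with Freudenthal lattice combinatorics and generic vertex positions, the affine shape of a vertex star away from the boundary is a rational function of nearby tetrahedral volumes. For quasi-uniform meshes of size $h$ on which the resulting rigidity estimate holds uniformly, the $L^2$ volume distortion is at least $ch$ unless the solid is an ellipsoid. Moreover, maps with distortion $\mathcal O(h)$ are precompact in measure together with their gradients, even if they fold. If the meshes are also periodic in the interior and fitted to a smooth boundary, limits of almost minimizers do at least as well as every smooth competitor for an explicit second-order energy determined by the mesh. For solids smoothly close to an ellipsoid, almost minimizers with sliding boundary converge, up to rotations, to a unique volume-preserving diffeomorphism, and the minimal distortion has an exact asymptotic constant. This diffeomorphism need not be the optimal mass transport map.
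\end{abstract}

\noindent\textbf{Key words.} volume-preserving parameterization, volumetric stretch energy, volume rigidity, discrete-to-continuum limit, optimal mass transport

\noindent\textbf{MSC codes.} 65D18, 68U05, 52C25, 49J45

\section{Introduction}

A volume-preserving parameterization transfers data from an irregular solid $\M$ to the unit ball $\B$ without changing the weight of any region. It is used in geometry processing and in the analysis of 3D medical images. On a tetrahedral mesh, it is commonly computed by volumetric stretch energy minimization (VSEM) \cite{YLWY}. Huang, Liao, Lin, Yueh and Yau \cite{HLLYY} showed that this energy is a weighted sum of squared image volumes. They concluded that, at fixed total volume, its minimizers are the volume-preserving maps. They then proposed to choose among these maps by minimizing the optimal mass transport (OMT) cost.

That conclusion presupposes that a volume-preserving simplicial map exists, which is not guaranteed \cite{TLLY}. The meshes in \cite{HLLYY} have between five and six tetrahedra per vertex, against three unknowns per vertex. This is the count behind volumetric locking in finite elements \cite{NPR}. We are led to ask how small the distortion can be, whether the minimizers converge as the mesh size $h$ tends to zero, and which volume-preserving map they approach.

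The closest results concern surfaces. Liu, Sakai and Yueh \cite{LSY} bound the excess of the minimal stretch energy by $\mathcal O(h^2)$, without asserting convergence of the maps. Liu \cite{Liu1} proves $\Gamma$-convergence of the unscaled energy. That result has no compactness statement, and every area-preserving homeomorphism minimizes the limit. In \cite{Liu2}, a discrete gradient flow is shown to converge when stopped at a time of order $|\log h|$. Generic volume rigidity of simplicial complexes has been studied separately, by Bulavka, Nevo and Peled \cite{BNP} and by Southgate \cite{Sou}. To our knowledge, it has not been used to obtain a continuum limit.

We prove three groups of results.
\begin{enumerate}
\item On generic meshes with lattice combinatorics, a simplicial map that nearly preserves volumes is nearly affine on each vertex star away from the boundary (Theorem~\ref{thm:rigid}). The map is not assumed to be near the identity.
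\item On quasi-uniform meshes where this estimate holds uniformly, maps with $L^2$ distortion $\mathcal O(h)$ subconverge almost everywhere, with their gradients, to volume-preserving maps with second derivatives (Theorem~\ref{thm:compact}). Distortion $o(h)$ is impossible unless $\M$ is an ellipsoid (Corollary~\ref{cor:lower}).
\item If the meshes are also periodic in the interior and fitted to a smooth boundary, the energy at order $h^2$ is governed by a functional $\int Q((\nabla f)^{-1}\nabla^2f)$ (Theorem~\ref{thm:limit}). For solids smoothly close to an ellipsoid, almost minimizers converge up to rotations to one diffeomorphism (Theorem~\ref{thm:main}). On an explicit family of convex solids, this limit is not the OMT map (Corollary~\ref{cor:omt}).
\end{enumerate}
Boundary vertices may slide on the sphere, as in \cite{LHLY}. The lower bound and the compactness theorem therefore also hold for prescribed injective boundary maps.

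Section~\ref{sec:setup} states the assumptions, and Section~\ref{sec:rigid} proves rigidity and gives examples. Sections~\ref{sec:compact}--\ref{sec:conv} treat compactness, the limit energy and convergence. Section~\ref{sec:end} records what remains open.

The following notation is used throughout.
\begin{itemize}
\item $\B$ is the closed unit ball, and $|U|$ is the volume of $U$.
\item $F_\tau=\nabla f|_\tau$ and $J_\tau=\det F_\tau$ for a simplicial map $f$ and a tetrahedron $\tau$.
\item $\Gamma_f=(\nabla f)^{-1}\nabla^2f$, a field of symmetric bilinear maps $\R^3\times\R^3\to\R^3$.
\item $c$ and $C$ are positive constants independent of $h$.
\end{itemize}

\section{Discrete 3-manifolds and volume distortion}\label{sec:setup}

Let $\M\subset\R^3$ be bounded, open and connected, with $|\M|=|\B|$. For a sequence $h\to0$, let $\M_h\subset\R^3$ be tetrahedral meshes homeomorphic to a ball. With volume as the mass measure, the volumetric stretch energy is $E_V(f)=\frac32\sum_\tau J_\tau^2|\tau|$ \cite{HLLYY}. We work with the squared $L^2$ distortion
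\begin{equation}\label{eq:D}
\D(f)=\sum_\tau(J_\tau-1)^2|\tau|=\tfrac23E_V(f)-2\sum_\tau J_\tau|\tau|+|\M_h|.
\end{equation}
The signed image volume $\sum_\tau J_\tau|\tau|$ depends only on the boundary map. Hence $\D$ and $E_V$ have the same minimizers when the image volume or the boundary map is prescribed.

A simplicial map is \emph{admissible} if it is injective on $\partial\M_h$ and sends the boundary vertices to the unit sphere. Interior vertices are unrestricted, and tetrahedra may fold. Let $m_h$ be the infimum of $\D$ over admissible maps. Admissible maps with $\D(f_h)\le m_h+o(h^2)$ are called \emph{almost minimizers}.

\begin{definition}
Let $\kappa\ge1$. An interior vertex $v$ of $\M_h$ is \emph{$\kappa$-rigid} if every simplicial map with
\[
\delta_v:=\max\{|J_\tau-1| : \tau\subset \overline B(v,\kappa h)\}\le\frac1{2\kappa}
\]
satisfies, in the operator norm,
\begin{equation}\label{eq:rigid}
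\|F_\tau^{-1}F_{\tau'}-I\|\le\kappa\,\delta_v\qquad\text{for all }\tau,\tau'\ni v .
\end{equation}
\end{definition}

Our assumptions on the meshes are as follows, with $\kappa$ fixed.
\begin{itemize}
\item[(M1)] All tetrahedra have diameter at most $\kappa h$ and inradius at least $h/\kappa$, and $|\M_h|\to|\M|$. For each compact $U\subset\M$ and all small $h$, we have $U\subset\M_h$ and every vertex in $U$ is $\kappa$-rigid.
\item[(M2)] There is a periodic triangulation $\PP$ of $\R^3$ such that, near each compact $U\subset\M$, the mesh $\M_h$ coincides with $h\PP$ for small $h$.
\item[(M3)] $\overline\M$ is smooth and diffeomorphic to $\B$. All vertices lie in $\overline\M$, and the boundary vertices lie on $\partial\M$. Any $x,y\in\M_h$ are joined in $\M_h$ by a path of length at most $\kappa|x-y|$.
\end{itemize}
Meshes with these properties are constructed in Subsection~\ref{sub:examples}.

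\section{Volume rigidity of generic lattice meshes}\label{sec:rigid}

Let $e_1,e_2,e_3$ be the standard basis and $e_4=-e_1-e_2-e_3$. The Freudenthal triangulation $\mathcal K$ of $\mathbb Z^3$ consists of the tetrahedra
\[
[z,\ z+e_i,\ z+e_i+e_j,\ z+e_i+e_j+e_k],\qquad i,j,k\text{ distinct}.
\]
It cuts each unit cube into six tetrahedra around the main diagonal. The body-centered cubic mesh is an affine image of it. Translations, permutations of $e_1,\dots,e_4$ and $z\mapsto-z$ preserve $\mathcal K$.

The link of $0$ has the vertices $e_{\mathtt I}=\sum_{i\in\mathtt I}e_i$ with $\emptyset\ne\mathtt I\subsetneq\{1,2,3,4\}$, and its triangles correspond to chains of three subsets. Call $e_{\mathtt I}$ \emph{odd} or \emph{even} according to the size of $\mathtt I$. Within the link, the eight odd vertices have degree six and the six even vertices have degree four. Let $\mathcal N$ be the set of tetrahedra whose vertices are within graph distance $20$ of $0$.

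\begin{theorem}\label{thm:rigid}
Regard the vertex positions as indeterminates. The barycentric coordinates of any vertex of the star of $0$, relative to any tetrahedron of that star, are rational functions of the signed volumes of the tetrahedra in $\mathcal N$.

Consequently, there is a nonzero polynomial $\Delta$ with the following property. If a mesh contains a copy of $\mathcal N$ whose vertex positions are a translate of $h\mathbf p$, and $\Delta(\mathbf p)\ne0$, then its central vertex is $\kappa$-rigid with $\kappa$ depending only on $\mathbf p$.
\end{theorem}

Genericity cannot be omitted. On the unperturbed lattice, $z\mapsto z+\phi(z_1,z_2)e_3$ preserves all volumes for every function $\phi$.

We first delete the central vertex and study first-order motions. We then restore it to obtain the global statement. The idea of deriving global rigidity from rigidity after a vertex deletion goes back to Tanigawa \cite{Tan} for bar frameworks.

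\subsection{First-order motions around a deleted vertex}

Let $\mathbb F$ be the field of rational functions over $\mathbb Q$ in the coordinates of the positions $p_z$, $z\in\mathbb Z^3$. A \emph{flex} of a set of tetrahedra is an assignment of velocities $u_z\in\mathbb F^3$ along which their volumes have derivative zero.

For a triangle $\sigma=[a,b,c]$ of the coherently oriented link of $0$, put
\[
\ell_\sigma(x)=\det(p_a-x,\,p_b-x,\,p_c-x).
\]
This function is affine in $x$. Let $n_\sigma$ be its gradient, and let $\ell^u_\sigma(x)$ be its derivative along $u$ at fixed $x$. The flex equation of the tetrahedron $[0,\sigma]$ is
\[
n_\sigma\cdot u_0+\ell_\sigma^u(p_0)=0.
\]
The normals of three consecutive triangles around a link vertex are linearly independent, because
\[
\det(x_1\times x_2,\,x_2\times x_3,\,x_3\times x_4)=\det(x_1,x_2,x_3)\det(x_2,x_3,x_4).
\]
Let $\mathcal N'$ consist of the tetrahedra of $\mathcal N$ that do not contain $0$.

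\begin{lemma}\label{lem:sweep}
Let $u$ be a flex of $\mathcal N'$ and $w$ an odd vertex. There is an affine vector field $M_w$ with coefficients in $\mathbb F$ such that, identically in $x$,
\begin{equation}\label{eq:hex}
n_\sigma\cdot M_w(x)+\ell^u_\sigma(x)=0\qquad\text{for the six triangles }\sigma\ni w .
\end{equation}
\end{lemma}

\begin{proof}
By symmetry, let $w=e_4$. The box $\{0,\dots,10\}^3$ has $331$ vertices with a zero coordinate. List the others lexicographically as $z_1,\dots,z_{1000}$. Let $W_j$ be the space of flexes of the unit cubes with top vertices $z_1,\dots,z_j$, defined on these $j$ vertices and the first $331$.

Passing from $j-1$ to $j$ adds the vertex $z_j$ and the six tetrahedra around the edge $[z_j,z_j+e_4]$. Three consecutive ones determine $u_{z_j}$, so the restriction $W_j\to W_{j-1}$ is injective. Since $\dim W_0=993<1000$, it is bijective for some $j$. Translate this $z_j$ to $0$. The box then lies within graph distance $19$ of $0$, so the given flex restricts to an element of $W_{j-1}$.

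The equations of $W_{j-1}$ do not involve $p_0$. Hence $W_{j-1}$ has a basis over $\mathbb F'=\mathbb Q(p_z:z\ne0)$. Each basis element extends to $0$. Solving three of the six equations gives $u_0=M_w(p_0)$, with $M_w$ affine over $\mathbb F'$. Thus \eqref{eq:hex} holds at $x=p_0$. It holds identically because the coordinates of $p_0$ are indeterminates over $\mathbb F'$. The general case follows by linearity.
\end{proof}

\begin{lemma}\label{lem:link}
Every flex of $\mathcal N'$ agrees with an affine vector field on the link of $0$.
\end{lemma}

\begin{proof}
Any affine field $M$ satisfies $\ell^M_\sigma(x)+n_\sigma\cdot M(x)=(\dv M)\,\ell_\sigma(x)$. Fix an odd vertex $w$ and put $u'_a=u_a-M_w(p_a)$. By \eqref{eq:hex},
\begin{equation}\label{eq:prime}
\ell^{u'}_\sigma=-(\dv M_w)\,\ell_\sigma\qquad(\sigma\ni w).
\end{equation}
For $a\in\sigma$, differentiating $\ell_\sigma(p_a)=0$ gives $n_\sigma\cdot u'_a=-\ell_\sigma^{u'}(p_a)=0$. Therefore
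\begin{equation}\label{eq:ring}
u_w=M_w(p_w),\qquad u_a=M_w(p_a)+\lambda^w_a\,(p_a-p_w)
\end{equation}
for the six link neighbors $a$ of $w$ and some scalars $\lambda_a^w$. On $\sigma=[w,a,b]$, equation \eqref{eq:prime} now reads $\lambda^w_a+\lambda^w_b=-\dv M_w$. Hence $\lambda^w$ takes equal values at alternate neighbors of $w$, in particular at its three odd neighbors.

Adjacent odd vertices $w,w'$ share two triangles. Subtracting the corresponding equations \eqref{eq:hex} gives
\[
M_w(x)-M_{w'}(x)=\alpha_{ww'}(x)\,(p_w-p_{w'})
\]
with a scalar affine function $\alpha_{ww'}=\alpha_{w'w}$. The odd vertices form the graph of a cube. Around each face of this cube, the left sides sum to zero. The four edge vectors of a generic quadrilateral satisfy only the relation that their sum vanishes. So the four functions $\alpha_{ww'}$ of a face coincide, and all twelve equal one function $\alpha$. Thus $M_w(x)=M(x)+\alpha(x)p_w$ for a single affine field $M$.

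For adjacent odd vertices, \eqref{eq:ring} gives $\lambda^w_{w'}=\alpha(p_{w'})$. Taking $w=e_1$ and $w=e_2$, we find that $\alpha$ has the same value at the four vertices $e_{\mathtt I}$ with $\#\mathtt I=3$. Their positions are affinely independent, so $\alpha$ is constant.

Put $M'(x)=M(x)+\alpha x$. Then $u_w=M'(p_w)$ at the odd vertices. At an even vertex $a$, \eqref{eq:ring} shows that $u_a-M'(p_a)$ is parallel to $p_a-p_w$ for four different $w$. Hence it vanishes.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rigid}}

The sum $s=\sum_\sigma\ell_\sigma(p_0)$ is six times the volume of the star. It is a nonzero polynomial independent of $p_0$. Let $\mathbb K_0\subset\mathbb F'$ be the field generated by $s$ and the volumes in $\mathcal N'$. Let $\mathbb K\supset\mathbb K_0$ be generated by all volumes in $\mathcal N$.

Every derivation of $\mathbb F$ is differentiation along some $u$. If it annihilates $\mathbb K_0$, then $u$ is an affine field $M'$ on the link by Lemma~\ref{lem:link}, and $(\dv M')s=0$. It therefore annihilates the volume spanned by any four link vertices. In characteristic zero, this implies that these volumes are algebraic over $\mathbb K_0$.

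Choose three of the functions $\ell_\sigma$ with independent normals, and call them $\ell_1,\ell_2,\ell_3$. Write
\[
\ell_\sigma=c_{\sigma0}+c_{\sigma1}\ell_1+c_{\sigma2}\ell_2+c_{\sigma3}\ell_3 .
\]
Evaluation at four link vertices expresses the $c_{\sigma i}$ rationally through the volumes just considered. So they lie in a finite Galois extension $\mathbb K_1$ of $\mathbb K_0$.

The elements $y_i=\ell_i(p_0)$ are algebraically independent over $\mathbb F'$, and hence over $\mathbb K_1$. Thus $\mathbb K_1(y)/\mathbb K_0(y)$ is Galois, and its group acts on coefficients. The intermediate field $\mathbb K$ is generated by the polynomials $c_{\sigma0}+\sum_ic_{\sigma i}y_i$. An automorphism fixing these polynomials fixes their coefficients. Hence $c_{\sigma i}\in\mathbb K$.

In the affine coordinates $(\ell_1,\ell_2,\ell_3)$, the central vertex is $y\in\mathbb K^3$. Each link vertex is the intersection of three planes $\ell_\sigma=0$ with coefficients in $\mathbb K$. All barycentric coordinates therefore lie in $\mathbb K$, which is the first assertion.

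Write each of them as $P_1(V)/P_2(V)$, where $V$ is the vector of volumes and $P_2(V(\mathbf p))\not\equiv0$. Let $\Delta$ be the product of the polynomials $P_2(V(\mathbf p))$. After denominators are cleared, these formulas are polynomial identities, valid for every real configuration.

By scaling, let $h=1$. The image of a simplicial map $f$ has volumes $J_\tau V_\tau(\mathbf p)$. If $\Delta(\mathbf p)\neq0$ and $\delta=\max_{\mathcal N}|J_\tau-1|$ is small, its barycentric coordinates are within $C\delta$ of those of $\mathbf p$. Let $f_\tau$ be the affine extension of $f|_\tau$. Then $f_\tau^{-1}\circ f_{\tau'}$ moves the four vertices of $\tau'$ by at most $C\delta$. This gives \eqref{eq:rigid}. \qed

\subsection{Examples of rigid mesh families}\label{sub:examples}

\emph{Periodic meshes.} Take any affine image of $\mathcal K$, and displace its vertices by small vectors of period $N\ge41$ in each lattice direction. The vertices of a copy of $\mathcal N$ are displaced independently, and there are finitely many copies up to periods. So, for all displacements outside a proper algebraic set, the resulting triangulation $\PP$ is $\kappa$-rigid at every vertex.

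To fit $h\PP$ to a smooth solid, push each vertex closer than $ch$ to $\partial\M$ along the normal to distance $ch$, with $c$ small. Cut along the zero set of the interpolated signed distance, and triangulate the cut cells without further vertices. Finally, project the cut vertices onto $\partial\M$, which moves them by $\mathcal O(h^2)$. The cuts stay away from the endpoints of edges, and the gradient of the interpolated distance is within $\mathcal O(h)$ of the normal. Hence the tetrahedra are shape regular and the domains are uniformly Lipschitz, so (M1)--(M3) hold.

\emph{Refinements of an arbitrary mesh.} Take any tetrahedral mesh of a polyhedral ball of volume $|\B|$ and subdivide it barycentrically. Order the vertices of each resulting coarse tetrahedron by the dimension of the faces they represent. Identify it accordingly with $\{1\ge x_1\ge x_2\ge x_3\ge0\}$, and subdivide it by $h\mathcal K$, where $1/h\in\mathbb N$. The complex $h\mathcal K$ is the affine Coxeter complex $\widetilde A_3$, and so it is invariant under affine reflections in the faces of this simplex. Thus every vertex farther than $Ch$ from the boundary and the coarse edges is the center of a copy of $\mathcal N$.

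Color the vertices with a fixed number of colors, so that vertices within graph distance $40$ have different colors. Displace each interior vertex by $h$ times a small vector depending on its color. Only finitely many colored copies of $\mathcal N$ occur up to translation and scaling. For almost every choice of the vectors, (M1) therefore holds, with $\M$ the open polyhedron minus the coarse edges.

\section{Compactness and the lower bound on the distortion}\label{sec:compact}

Let $\A(\M)$ be the set of $f\in W^{2,1}_{\rm loc}(\M;\R^3)$ such that $\det\nabla f=1$, $\Gamma_f\in L^2(\M)$, and $f$ pushes Lebesgue measure on $\M$ forward to Lebesgue measure on $\B$. By the area formula, such a map is injective outside a null set.

As in \cite{FJM}, a rigidity estimate will bound the difference quotients of the gradient. Here the symmetry group is not compact, and the estimate is unavailable near badly distorted tetrahedra.

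\begin{theorem}\label{thm:compact}
Assume {\rm(M1)}. Let $f_h$ be admissible, with $\varepsilon_h=h^{-2}\D(f_h)$ bounded. Along a subsequence, $f_h\to f$ and $\nabla f_h\to\nabla f$ almost everywhere in $\M$, where
\[
f\in\A(\M),\qquad\|\Gamma_f\|_{L^2}^2\le C\limsup\varepsilon_h .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the image measure.} The winding number $w_h$ of $f_h|_{\partial\M_h}$ is $\pm1$ times the indicator function of a subset of $\B$. For bounded Borel $\zeta$, the degree formula gives $\int\zeta(f_h)\det\nabla f_h=\int\zeta w_h$. Taking $\zeta=1$ shows that $w_h\to\mathbf 1_{\B}$ in $L^1$. Hence
\begin{equation}\label{eq:tv}
(f_h)_\#\,dx\to\mathbf 1_{\B}\,dx\quad\text{in total variation}.
\end{equation}

\emph{Step 2: translations.} Let $\mathbb A$ be the group of orientation-preserving affine maps, with a left-invariant Riemannian distance $d$. Its closed balls are compact. For $x\in\tau$, let $\Phi_h(x)\in\mathbb A$ be the affine extension of $f_h|_\tau$ if $J_\tau>0$, and the identity otherwise.

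Call $\tau$ \emph{bad} if $|J_\tau-1|>1/(2\kappa)$. There are at most $C\varepsilon_h/h$ bad tetrahedra. For a large fixed $\rho$, let $Z_h$ be their $\rho h$-neighborhood, and put
\[
g_h(x)=h^{-1}\max\{|J_\tau-1|:\operatorname{dist}(x,\tau)\le\rho h\}.
\]
Then $\|g_h\|_{L^2}^2\le C\varepsilon_h$ and $|Z_h|\le C\varepsilon_hh^2$.

Two affine pieces of $f_h$ agree at a common vertex $v$, so their distance is at most $C\delta_v$ whenever \eqref{eq:rigid} applies. Suppose that the segment $[x,x+y]$ lies in a fixed compact subset of $\M$ and misses $Z_h$. Cutting it into pieces of length at most $h$ gives
\begin{equation}\label{eq:seg}
d\big(\Phi_h(x),\Phi_h(x')\big)\le C(|y|+h)\int_0^1g_h(x+ty)\,dt\qquad\text{for }x'\in[x,x+y].
\end{equation}
For fixed $y$, the points $x$ whose segment meets $Z_h$ have measure at most $C(\varepsilon_h/h)h^2$. Put $d_h=\min(d,h^{-1/4})$. If $U+[0,1]y$ lies in a fixed compact subset of $\M$, we obtain for small $h$
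\begin{equation}\label{eq:trans}
\int_Ud_h\big(\Phi_h(x),\Phi_h(x+y)\big)^2dx\le C\varepsilon_h\big(|y|^2+h^{1/2}\big).
\end{equation}
The constant does not depend on $U$.

\emph{Step 3: convergence.} Integrate \eqref{eq:trans} in $y$ and use chains of overlapping balls. This gives $A_h\in\mathbb A$ such that $d_h(\Phi_h,A_h)$ is bounded in $L^2_{\rm loc}(\M)$. In particular, $A_h^{-1}\Phi_h$ lies in a fixed compact set on three quarters of $\M$. Since $\det\nabla f_h\to1$ in measure, $\det A_h$ is bounded above and away from zero. By \eqref{eq:tv}, at least half of the ellipsoid $A_h^{-1}(\B)$ lies in a fixed ball. These ellipsoids are therefore bounded, and $\{A_h\}$ is precompact in $\mathbb A$.

Thus $d_h(\Phi_h,\id)$ is bounded in $L^2_{\rm loc}$. By \eqref{eq:trans} and the Kolmogorov--Riesz theorem, $\zeta(\Phi_h)$ is precompact in $L^2_{\rm loc}$ for each $\zeta\in C_c^\infty(\mathbb A)$. Hence a subsequence converges almost everywhere to some $\Phi:\M\to\mathbb A$. Along a further subsequence, $f_h(x)\to f(x):=\Phi(x)(x)$ and $\nabla f_h\to F$, the linear part of $\Phi$. We have $\det F=1$, and $f$ has the required image measure by \eqref{eq:tv}. In particular, $|f|\le1$.

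\emph{Step 4: regularity.} Let $\varepsilon=\limsup\varepsilon_h$. Fatou's lemma gives
\[
\int_Ud(\Phi(x),\Phi(x+y))^2dx\le C\varepsilon|y|^2 .
\]
So $\Phi$ is locally absolutely continuous on almost every coordinate line, and $\Gamma:=F^{-1}\nabla F$ satisfies $\|\Gamma\|^2_{L^2(\M)}\le C\varepsilon$.

Fix $y$. For almost every $x$ with $[x,x+y]\subset\M$, Fatou's lemma gives a subsequence along which the segment misses $Z_h$ and the right side of \eqref{eq:seg} is bounded. Then $\nabla f_h$ is uniformly bounded on the segment, and dominated convergence yields
\[
f(x+y)-f(x)=\int_0^1F(x+ty)\,y\,dt.
\]
Thus $\partial_if=Fe_i$ on almost every coordinate line.

Finally, take cutoffs $\eta\in C_c^\infty(\M)$ and $\chi\in C_c^\infty(\R)$ with values in $[0,1]$ and $\chi=1$ near $0$. Put $\omega=\eta\,\chi(|F|/t)$. Then $|\nabla\omega|\le C(|\nabla\eta|+|\Gamma|)$, uniformly in $t>0$. Integrating by parts along lines and using $|f|\le1$, we get
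\[
\int\omega^2|F|^2=-\sum_i\int f\cdot\partial_i(\omega^2Fe_i)\le C\int\omega|F|\,(|\nabla\eta|+|\Gamma|).
\]
Letting $t\to\infty$ gives $F\in L^2_{\rm loc}$, and so $\nabla F=F\Gamma\in L^1_{\rm loc}$. Hence $f\in W^{2,1}_{\rm loc}$, with $\nabla f=F$ and $\Gamma_f=\Gamma$.
\end{proof}

\begin{corollary}\label{cor:lower}
Assume {\rm(M1)}. Unless $\M$ is an ellipsoid up to a null set, $m_h\ge ch^2$ for all small $h$. In particular, no admissible map is then volume-preserving.
\end{corollary}

\begin{proof}
Otherwise, Theorem~\ref{thm:compact} produces $f\in\A(\M)$ with $\Gamma_f=0$. This map is affine, and $f(\M)=\B$ up to a null set.
\end{proof}

\begin{remark}
Condition (M1) survives, with a larger $\kappa$, when $\M_h$ is dilated by factors tending to one. The bound therefore persists if the mesh is rescaled to have exactly the volume of the image polyhedron, provided that this volume tends to $|\B|$.
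\end{remark}

\section{The limit energy at order $h^2$}\label{sec:limit}

Assume (M1) and (M2). Then all vertices of $\PP$ are rigid. Let $\Lambda$ be the period lattice of $\PP$, let $Y$ be a fundamental cell made of tetrahedra, and let $\Pi$ denote nodal interpolation on $\PP$.

Let $\mathcal G$ be the space of symmetric bilinear maps $\Gamma$ for which $u_\Gamma(y)=\frac12\Gamma(y,y)$ is divergence free. If $\det\nabla f=1$, then $\Gamma_f$ takes values in $\mathcal G$. The field $\Pi u_\Gamma-u_\Gamma$ is periodic, so $\dv\Pi u_\Gamma$ is periodic with mean zero. Define
\begin{equation}\label{eq:Q}
Q(\Gamma)=\min_w\frac1{|Y|}\int_Y\big(\dv(\Pi u_\Gamma+w)\big)^2dy,\qquad \E(f)=\int_\M Q(\Gamma_f)\,dx,
\end{equation}
where $w$ ranges over periodic simplicial vector fields. This is a finite least squares problem. Thus $Q$ is a quadratic form, and a minimizer $w_\Gamma$ can be chosen linear in $\Gamma$.

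The form $Q$ is positive definite on $\mathcal G$. Indeed, suppose that $U=\Pi u_\Gamma+w$ is divergence free. The maps $\id+tU$ have $J_\tau=1+\mathcal O(t^2)$, so \eqref{eq:rigid} forces $\nabla U$ to be constant on every star. Then $U$ is affine, and $\Gamma=0$.

\begin{theorem}\label{thm:limit}
Assume {\rm(M1)} and {\rm(M2)}.
\begin{enumerate}
\item[\rm(i)] Let $f_h$ be admissible, with $\D(f_h)=\mathcal O(h^2)$ and $f_h\to f$ in measure. Then $f\in\A(\M)$ and $\E(f)\le\liminf h^{-2}\D(f_h)$. This remains true if the bad tetrahedra are omitted from the first sum in \eqref{eq:D}.
\item[\rm(ii)] Assume also {\rm(M3)}. For every $C^3$ diffeomorphism $\varphi:\overline\M\to\B$ with $\det\nabla\varphi=1$, there are injective admissible maps $\varphi_h\to\varphi$ with $h^{-2}\D(\varphi_h)\to\E(\varphi)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Pass to a subsequence that realizes the lower limit and converges as in Theorem~\ref{thm:compact}. We use periodic unfolding \cite{CDG}. For $x\in\xi+hY$ with $\xi\in h\Lambda$, and for a tetrahedron $\tau$ of $\PP$, let $F_h(x,\tau)$ be the gradient of $f_h$ on $\xi+h\tau$. Fix $\tau_0\subset Y$ and put
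\[
G_h(x,\tau)=\frac{F_h(x,\tau_0)^{-1}F_h(x,\tau)-I}{h},\qquad j_h(x,\tau)=\frac{\det F_h(x,\tau)-1}{h}.
\]
Both are set to zero on $Z_h$, where $\rho$ is now chosen large depending on $\tau$. Applying \eqref{eq:rigid} along a chain of tetrahedra gives $|G_h|+|j_h|\le C_\tau g_h$. It also gives $F_h(\cdot,\tau_0)\to\nabla f$ in measure. Along a diagonal subsequence, $G_h\rightharpoonup G$ and $j_h\rightharpoonup j$ in $L^2_{\rm loc}(\M)$ for every $\tau$.

Sets of measure $\mathcal O(h^2)$ do not affect these weak limits, and terms of size $hg_h^2$ tend to zero in $L^1$. We may therefore pass to the limit in three discrete identities.
\begin{itemize}
\item Tangential derivatives of $f_h$ agree across faces. Hence $G(x,\cdot)$ is the gradient of a simplicial field $U_x$ on $\PP$.
\item Expanding the determinant gives $j(x,\tau)=j(x,\tau_0)+\tr G(x,\tau)$.
\item For $a\in\Lambda$, we have $F_h(x,\tau+a)=F_h(x+ha,\tau)$. Thus
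\[
I+hG_h(x,\tau+a)=\big(I+hG_h(x,\tau_0+a)\big)\big(I+hG_h(x+ha,\tau)\big),
\]
and $G(x,\tau+a)=G(x,\tau)+G(x,\tau_0+a)$.
\end{itemize}

To identify the last term, write $F_h(x)=F_h(x,\tau_0)$ and take $\zeta\in C_c^\infty(GL_3)$. The difference
\[
\frac{\zeta(F_h(x+ha))-\zeta(F_h(x))}{h}-\nabla\zeta(F_h(x))\cdot F_h(x)G_h(x,\tau_0+a)
\]
is $\mathcal O(hg_h^2)$ outside $Z_h$ and $\mathcal O(1/h)$ on $Z_h$. So it tends to zero in $L^1_{\rm loc}$. In the limit, $\partial_a\zeta(\nabla f)=\nabla\zeta(\nabla f)\cdot(\nabla f)\,G(x,\tau_0+a)$. Since $\zeta$ is arbitrary,
\[
G(x,\tau_0+a)=\Gamma_f(x)(a,\cdot).
\]

It follows that $U_x-\Pi u_{\Gamma_f(x)}$ has periodic gradient. It is thus the sum of an affine field and a periodic field $w$. Hence $j(x,\cdot)$ is a constant plus the mean-zero function $\dv(\Pi u_{\Gamma_f(x)}+w)$, and
\[
\frac1{|Y|}\sum_{\tau\subset Y}|\tau|\,j(x,\tau)^2\ge Q(\Gamma_f(x)).
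\]
With $j_h$ in place of $j$, the integral of the left side over a compact subset of $\M$ is at most $h^{-2}\sum_{\tau\text{ not bad}}(J_\tau-1)^2|\tau|$. Weak lower semicontinuity proves (i).

(ii) Extend $\varphi$ to a $C^3$ diffeomorphism on a neighborhood of $\overline\M$. For a cutoff $\eta\in C_c^\infty(\M;[0,1])$, define at the vertices
\[
\varphi_h(v)=\varphi(v)+h^2\eta(v)\,\nabla\varphi(v)\,w_{\Gamma_\varphi(v)}(v/h).
\]
Then $|\nabla\varphi_h-\nabla\varphi|\le Ch$ on $\M_h$, with $C$ independent of $\eta$ once $h$ is small. By (M3), $\varphi_h-\varphi$ has Lipschitz constant $\mathcal O(h)$. So $\varphi_h$ is injective and admissible, and $|\det\nabla\varphi_h-1|\le Ch$.

On compact subsets of $\M$, Taylor expansion at $x$ gives
\[
\det\nabla\varphi_h(x)=1+h\,\dv_y\big(\Pi u_{\Gamma_\varphi(x)}+\eta(x)w_{\Gamma_\varphi(x)}\big)\big|_{y=x/h}+\mathcal O(h^2).
\]
By periodic averaging, all limit points of $h^{-2}\D(\varphi_h)$ are within $C|\M\cap\{\eta\ne1\}|$ of $\E(\varphi)$. A diagonal choice of $\eta$ completes the proof.
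\end{proof}

Under (M3), smooth maps $\varphi$ as in (ii) exist by the theorem of Dacorogna and Moser \cite{DM}. Combining the results so far gives the following.

\begin{corollary}\label{cor:select}
Assume {\rm(M1)--(M3)}. Then $m_h\le Ch^2$, and this order is sharp unless $\M$ is an ellipsoid. Every sequence of almost minimizers has a subsequence that converges almost everywhere, with its gradients, to some $f\in\A(\M)$. Every such limit satisfies $\E(f)\le\E(\varphi)$ for all $\varphi$ as in Theorem~{\rm\ref{thm:limit}(ii)}.
\end{corollary}

\section{Convergence to a unique diffeomorphism}\label{sec:conv}

For solids near an ellipsoid, we now show that $\E$ has a regular minimizer in the whole class $\A(\M)$, unique up to rotation.

\begin{theorem}\label{thm:main}
Fix a periodic triangulation $\PP$ with rigid vertices and a linear map $S_0$ of determinant one. There is $\eta_0>0$ with the following property. Let $\overline\M=S(\B)$, where $S$ is a smooth volume-preserving embedding with $\|S-S_0\|_{H^7}<\eta_0$, and assume {\rm(M1)--(M3)} with this $\PP$. Then:
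\begin{enumerate}
\item[\rm(i)] The minimizers of $\E$ on $\A(\M)$ are the maps $Rf_*$, $R\in SO(3)$, for one volume-preserving $C^5$ diffeomorphism $f_*:\overline\M\to\B$.
\item[\rm(ii)] $m_h=\E(f_*)\,h^2+o(h^2)$.
\item[\rm(iii)] For any almost minimizers $f_h$, there are rotations $R_h$ such that $R_hf_h\to f_*$ and $R_h\nabla f_h\to\nabla f_*$ in measure. The number of tetrahedra with $J_\tau\le0$ is $o(1/h)$.
\end{enumerate}
\end{theorem}

Let $X^s$ be the space of divergence-free fields in $H^s(\B)$ that are tangent to the sphere. Let $X_0^s$ be the subspace that is $L^2$-orthogonal to the infinitesimal rotations. These are the only affine fields in $X^s$, so $\|\nabla^2u\|_{L^2}$ is an equivalent norm on $X_0^2$. Extend $Q$ to a positive definite form on all symmetric bilinear maps, and write $Q(\cdot,\cdot)$ for its polarization. The chain rule gives
\begin{equation}\label{eq:chain}
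\Gamma_{k\circ f}=\Gamma_f+f^*\Gamma_k,\qquad (f^*\Gamma)(a,b):=(\nabla f)^{-1}(\Gamma\circ f)(\nabla f\,a,\nabla f\,b).
\end{equation}

\subsection{Two lemmas on the ball}

The first lemma is used to construct a critical point of $\E$.

\begin{lemma}\label{lem:reg}
Let $Q_0$ be a constant positive definite form, and let $T_j\in H^{3+j}(\B)$ for $j=0,1,2$. The solution $u\in X_0^2$ of
\begin{equation}\label{eq:lin}
\int Q_0(\nabla^2u,\nabla^2v)=\sum_{j=0}^2\int T_j\cdot\nabla^jv\qquad(v\in X_0^2)
\end{equation}
lies in $H^7$ and depends continuously on the $T_j$.
\end{lemma}

\begin{proof}
Rotations act on $X_0^2$ by $u\mapsto R^{-1}u(R\,\cdot)$, and the rotated solution solves the rotated problem. The rotated form is smooth in $R$. The rotated right side is $C^5$ in $R$ with values in $(X_0^2)^*$, since $2-j$ tangential derivatives can be moved from $T_j$ to $\nabla^jv$. Hence $\Omega^\alpha u\in H^2$ for $|\alpha|\le5$, where $\Omega^\alpha$ is any product of the angular derivatives $y_i\partial_j-y_j\partial_i$.

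Let $L$ be the fourth-order operator of $Q_0$. Testing with curls of compactly supported fields, minus their rotational components, gives $\curl Lu\in H^2$. The symbol of $L$ satisfies $a\cdot L(\xi)a=Q_0(a\otimes\xi\otimes\xi)$. So for $\xi\ne0$, the equations $\xi\times L(\xi)a=0$ and $\xi\cdot a=0$ force $a=0$. The fifth-order system formed by $\curl L$ and the bi-Laplacian of $\dv$ thus has injective symbol. This gives $u\in H^7_{\rm loc}$. In a collar of the sphere, it also gives
\begin{equation}\label{eq:normal}
\partial_r^5u-\sum_{i\le4,\ i+|\beta|\le5}c_{i\beta}\,\partial_r^i\Omega^\beta u\in H^2
\end{equation}
with smooth matrices $c_{i\beta}$.

We claim that $\Omega^\alpha u\in H^j$ in the collar for $|\alpha|\le7-j$ and $2\le j\le7$. The case $j=2$ was proved above. Suppose that the claim holds for some $j\le6$, and let $|\alpha|\le6-j$. Applying $\Omega^\alpha$ to \eqref{eq:normal} shows that $\partial_r^5\Omega^\alpha u\in H^{j-4}$. The other fifth derivatives of $\Omega^\alpha u$ lie in $H^{j-4}$ by hypothesis. On a bounded Lipschitz domain, a distribution with gradient in $H^{m-1}$ belongs to $H^m$, for every integer $m$ \cite{AG}. Hence $\Omega^\alpha u\in H^{j+1}$. The case $j=7$ and the closed graph theorem finish the proof.
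\end{proof}

The second lemma shows that the first variation at a critical point is quadratically small against every competitor, however irregular.

\begin{lemma}\label{lem:quad}
Let $T\in H^5(\B)$ satisfy $\int T\cdot\nabla^2v=0$ for all smooth $v\in X^2$. Then
\[
\Big|\int T\cdot\Gamma_k\Big|\le C\|T\|_{H^5}\|\Gamma_k\|_{L^2}^2\qquad\text{for all }k\in\A(\operatorname{int}\B).
\]
\end{lemma}

\begin{proof}
Normalize $\|T\|_{H^5}=1$. By the Cauchy--Schwarz inequality, we may assume that $\gamma=\|\Gamma_k\|_{L^2}$ is small.

\emph{Step 1: $k$ is near a rotation.} Let $\Phi(y)\in\mathbb A$ be the tangent affine map of $k$ at $y$. Then $|\Phi^{-1}\nabla\Phi|\le C|\Gamma_k|$. Integration along segments and the Sobolev inequality give a value $A$ of $\Phi$ with $\|d(\Phi,A)\|_{L^6}\le C\gamma$. Half of the ellipsoid $A^{-1}(\B)$ then lies in a fixed ball, and $\det A=1$. So $A$ lies in a fixed compact set.

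Since $k$ is bounded, $|k(y)-A(y)|\le Cd(\Phi(y),A)$. The maps $k$ and $\id$ have the same first and second moments, so $A$ is within $C\gamma$ of a rotation. Rotating $k$ does not change $\Gamma_k$. We may thus assume that $\delta=d(\Phi,\id)$ satisfies
\[
\|\delta\|_{L^6}\le C\gamma,\qquad |k-\id|\le C\delta .
\]

\emph{Step 2: linearization.} Take $\chi\in C_c^\infty(\mathbb A)$ equal to one near the identity. Put $\theta=\chi(\Phi)(\nabla k-I)$ and $\tilde u=\chi(\Phi)(k-\id)$. Using $\det\nabla k=1$, we have
\[
|\nabla\theta-\Gamma_k|+|\nabla\tilde u-\theta|\le C\delta|\Gamma_k|,\qquad |\tr\theta|+|\tilde u-(k-\id)|\le C\delta^2 .
\]
Both right sides are $\mathcal O(\gamma^2)$ in $L^{3/2}$. Since $\Gamma_k$ takes values in $\mathcal G$, the same is true of the rowwise curl of $\theta$ and of $\nabla\tr\theta$.

On a ball, a field differs from a gradient by a term whose $W^{1,3/2}$ norm is bounded by a constant times the $L^{3/2}$ norm of its curl \cite{IL}. So there is $u\in W^{2,3/2}$, with the same mean as $\tilde u$, such that $\|\nabla u-\theta\|_{W^{1,3/2}}\le C\gamma^2$. It satisfies
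\begin{equation}\label{eq:u}
\|\nabla^2u-\Gamma_k\|_{L^{3/2}}+\|\dv u\|_{W^{1,3/2}}+\|u-(k-\id)\|_{L^{3/2}}\le C\gamma^2 .
\end{equation}
Solving a Dirichlet and a Neumann problem, write $u=v+\nabla\phi_1+\nabla\phi$. Here $\|\phi_1\|_{W^{3,3/2}}\le C\gamma^2$, the function $\phi\in W^{3,3/2}$ is harmonic, and $v$ is divergence free and tangent to the sphere. By density, $\int T\cdot\nabla^2v=0$. It remains to bound $\int T\cdot\nabla^3\phi$.

\emph{Step 3: the harmonic part.} Integrate by parts three times. Use Laplace's equation to remove $\partial_r^2\phi$ from the boundary terms, and integrate by parts on the sphere. For every harmonic $\phi$, this gives
\[
\int T\cdot\nabla^3\phi=\int a\phi+\int_{\partial\B}(b\phi+b'\partial_r\phi),
\]
with $a$, $b$, $b'$ bounded in $H^2$, $H^{5/2}$, $H^{7/2}$, respectively. The functional vanishes on constants, so the Neumann problem with source $a$ and flux $b$ is solvable. Add to its solution an extension of $b'$. We obtain $\psi$, bounded in $H^4\subset C^2$, with $\int T\cdot\nabla^3\phi=\int\nabla\psi\cdot\nabla\phi$. By \eqref{eq:u},
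\[
\int\nabla\psi\cdot\nabla\phi=\int\nabla\psi\cdot(k-\id)+\mathcal O(\gamma^2)=\int(\psi\circ k-\psi)+\mathcal O(\gamma^2).
\]
The last integral vanishes because $k$ preserves Lebesgue measure on $\B$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

For $f=k\circ S^{-1}$, formula \eqref{eq:chain} gives $\E(f)=\int_{\B}Q_S(\Gamma_k-\Gamma_S)$. The form $Q_S$ is defined by $Q_S(S^*\Gamma)=Q(\Gamma\circ S)$, and its coefficients are smooth functions of $\nabla S$.

If $k$ is a volume-preserving $H^7$ diffeomorphism of $\B$ and $w\in X^2$, then $v=(\nabla k)^{-1}w\circ k$ lies in $X^2$. Differentiating $w\circ k=(\nabla k)v$ twice gives
\begin{equation}\label{eq:lie}
k^*\nabla^2w=\nabla^2v+\mathcal L_v\Gamma_k,
\end{equation}
where $\mathcal L_v\Gamma=(v\cdot\nabla)\Gamma-(\nabla v)\Gamma+\Gamma(\nabla v\,\cdot,\cdot)+\Gamma(\cdot,\nabla v\,\cdot)$.

By Ebin and Marsden \cite{EM}, the volume-preserving $H^7$ diffeomorphisms of $\B$ form a smooth submanifold of $H^7(\B;\R^3)$, with tangent space $X^7$ at the identity. So there is a smooth family $k_u=\id+u+\mathcal O(\|u\|_{H^7}^2)$ of them, for small $u\in X_0^7$. Consider the functional
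\begin{equation}\label{eq:var}
v\longmapsto\int_{\B}Q_S\big(\Gamma_{k_u}-\Gamma_S,\ \nabla^2v+\mathcal L_v\Gamma_{k_u}\big).
\end{equation}
It has the form of the right side of \eqref{eq:lin}, with $T_2,T_1\in H^5$ and $T_0\in H^4$. These data depend smoothly on $(u,S)\in X_0^7\times H^7$ near $(0,S_0)$.

Let $\mathcal F(u,S)\in X_0^7$ be the corresponding solution from Lemma~\ref{lem:reg}, with $Q_0=Q_{S_0}$. Then $\mathcal F(0,S_0)=0$, and $\partial_u\mathcal F(0,S_0)$ is the identity. The implicit function theorem gives $k_*=k_u$ for which \eqref{eq:var} vanishes on $X_0^2$, with $k_*\to\id$ in $H^7$ as $S\to S_0$.

By \eqref{eq:lie}, the functional also vanishes on $(\nabla k_*)^{-1}w\circ k_*$ for every infinitesimal rotation $w$. For small $\eta_0$, these fields complement $X_0^2$ in $X^2$. So the functional vanishes on all of $X^2$.

Put $f_*=k_*\circ S^{-1}\in H^7\subset C^5$. Define $T$ by
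\[
\int_{\B}T\cdot\Gamma=\int_\M Q(\Gamma_{f_*},f_*^*\Gamma)\qquad\text{for all }\Gamma\in L^2 .
\]
By \eqref{eq:lie}, $T$ satisfies the hypothesis of Lemma~\ref{lem:quad}. Also, $\|T\|_{H^5}\to0$ as $S\to S_0$. Any $f\in\A(\M)$ equals $k\circ f_*$ with $k\in\A(\operatorname{int}\B)$, and \eqref{eq:chain} gives
\[
\E(f)-\E(f_*)=\int_\M Q(f_*^*\Gamma_k)+2\int_{\B}T\cdot\Gamma_k\ \ge\ \big(c-C\|T\|_{H^5}\big)\|\Gamma_k\|_{L^2}^2 .
\]
For small $\eta_0$, the right side is positive unless $k$ is affine, and hence a rotation. This proves (i).

Theorem~\ref{thm:limit}(ii) with $\varphi=f_*$ gives $\limsup h^{-2}m_h\le\E(f_*)$. By Theorems~\ref{thm:compact} and \ref{thm:limit}(i), every subsequence of almost minimizers has a further subsequence with a limit $f$ such that
\[
\E(f_*)\le\E(f)\le\liminf h^{-2}m_h\le\E(f_*).
\]
Thus $f=Rf_*$, which proves (ii) and the convergence in (iii).

The lower bound holds without the bad tetrahedra, so they contribute $o(h^2)$ to $\D(f_h)$. Each contributes at least $ch^3$, and every tetrahedron with $J_\tau\le0$ is bad. This completes the proof. \qed

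\subsection{Comparison with the optimal mass transport map}

The transport cost in \cite{HLLYY} is $\mathcal C(f)=\sum_v\nu(v)|v-f(v)|^2$, with $\nu(v)=\frac14\sum_{\tau\ni v}|\tau|$. In the setting of Theorem~\ref{thm:main}, minimizing it among almost minimizers of $\D$ can asymptotically select only a rotation. This need not yield the OMT map. Consider
\[
S_t(y)=\Big(y_1+\frac t2y_1^2-\frac{t\,y_2^2}{2(1+ty_1)^2},\ \frac{y_2}{1+ty_1},\ y_3\Big).
\]
For small $t$, the matrix $\nabla S_t$ is symmetric and positive definite with determinant one, and $S_t(\B)$ is convex. By Brenier's theorem \cite{Bre}, $b_t=S_t^{-1}$ is the unique OMT map from $S_t(\B)$ to $\B$.

\begin{corollary}\label{cor:omt}
Fix $\PP$ as in Theorem~{\rm\ref{thm:main}}. Let $t\ne0$ be sufficiently small, let $\overline\M=S_t(\B)$, and assume {\rm(M1)--(M3)}. Every sequence of almost minimizers satisfies
\[
\liminf\mathcal C(f_h)>\int_\M|x-b_t(x)|^2dx .
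\]
Every admissible sequence that converges to $b_t$ in measure satisfies $\liminf\D(f_h)/m_h>1$.
\end{corollary}

\begin{proof}
We have $\Gamma_{b_t}=-t\Gamma_0+\mathcal O(t^2)$ with a constant $\Gamma_0\in\mathcal G\setminus\{0\}$. Let $T\in\mathcal G\setminus\{0\}$ represent $Q(\Gamma_0,\cdot)$ on $\mathcal G$. The first variation of $\E$ at $b_t$, along the flow of a smooth $w\in X^2$, is
\[
-2t\int_{\B}T\cdot\nabla^2w+\mathcal O(t^2).
\]
Let $n$ be the unit normal and $a$ a smooth tangent field on the sphere. Take $w$ to be the curl of a smooth field equal to $\frac12(r-1)^2a\times n$ near the sphere. Then $w=0$ and $\partial_rw=a$ on the sphere, so $\int T\cdot\nabla^2w=\int_{\partial\B}T(n,n)\cdot a$.

If this vanished for all $a$, then $T(y,y)=(\beta\cdot y)y$ for some $\beta\in\R^3$. This field has divergence $4\beta\cdot y$, so $T\in\mathcal G$ would force $T=0$. Hence $b_t$ is not a critical point for small $t\neq0$, and $\E(b_t)>\E(f_*)$.

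The second assertion follows from Theorems~\ref{thm:limit}(i) and \ref{thm:main}(ii). For the first, convexity gives $\mathcal C(f_h)\ge\int|x-f_h|^2$. By Theorem~\ref{thm:main}(iii) and Fatou's lemma, $\liminf\mathcal C(f_h)\ge\min_R\int|x-Rf_*|^2$. This exceeds the optimal cost, because no $Rf_*$ equals $b_t$.
\end{proof}

\section{Concluding remarks}\label{sec:end}

On uniformly rigid meshes, the surplus of volume constraints prevents exact volume preservation for solids other than ellipsoids. The same surplus gives the stretch energy the compactness that its continuum counterpart lacks. On periodic rigid meshes, it acts at order $h^2$ as a second-order regularization, with coefficients given by the finite problem \eqref{eq:Q}.

Several questions remain open. Rigidity was verified for generic meshes that locally have lattice combinatorics, and not for all generic tetrahedral meshes. For smooth solids far from an ellipsoid, Corollary~\ref{cor:select} holds, but we have not shown that the infima of $\E$ over $\A(\M)$ and over diffeomorphisms agree. Finally, our convergence results concern almost minimizers with sliding boundary. They do not assert that the fixed-point VSEM iteration reaches such maps.

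\end{document}
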